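# Laguerre estimation with dependent multiplicative and additive noises: the best possible rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of $Z=XU+V$, where $X\ge0$ has unknown density $f$ and is independent of $(U,V)$. The noise $U$ is $\beta(1,k)$ and $V$ is Gamma with shape $r$, for integers $k,r\geq1$. The two noises may be dependent, with a known joint law. We minimize over this joint law the minimax squared $L^2$-risk on a Sobolev-Laguerre ball of index $s$. For $s>4k+1$, its exact order is $(\log n/n)^{s/(s+1)}$ if $r=1$ and $(\log^2n/n)^{s/(s+1)}$ if $r\ge2$. The lower bound holds for all $s>0$. The upper bound is reached by a Laguerre estimator, under a law which is arbitrarily close to independence in total variation and which depends on $n$ when $r\geq2$. These rates are polynomially faster than any rate possible with independent noises, or with no additive noise. In the opposite direction, for $r=1$ and $s\ge1/2$, comonotone noises allow at best a logarithmic rate.

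## 1. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. copies of
$$Z=XU+V,\tag{1}$$
where $X\ge 0$ has unknown density $f$ and is independent of the pair $(U,V)$. The noises have densities
$$f_U(u)=k(1-u)^{k-1}\mathbf 1_{(0,1]}(u),\qquad f_V(v)=\frac{\lambda^rv^{r-1}e^{-\lambda v}}{(r-1)!}\mathbf 1_{v>0},$$
with integers $k,r\ge1$ and $\lambda>0$. Denote by $\Pi$ the set of joint laws, or couplings, with these marginals, and by $\mu_0$ the product law. The law $\mu\in\Pi$ of $(U,V)$ is known. The minimax risk over the densities of the Sobolev-Laguerre ball $W^s(D)$ is
$$R_n(\mu)=\inf_{\hat f}\sup_{f}\mathbb E\|\hat f-f\|^2 .$$

With $V=0$ and $k=1$, model (1) is the multiplicative censoring model of Vardi (1989). General multiplicative errors are treated by Mellin methods in Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021). For additive errors, the classical rates are due to Fan (1991), and Mabon (2017) developed Laguerre deconvolution on $\mathbb R^+$.

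The closest work is Belomestny, Comte and Genon-Catalot (2016a), who combine both noises under $\mu_0$ and obtain the upper bound $n^{-s/(s+2k+2r+1)}$. For $V=0$, see also Belomestny et al. (2016b) and its correction (2017). Under independence, the orders $k$ and $r$ add up, and no estimator is faster than $n^{-2s/(2s+2k+2r+1)}$ (Proposition 3.1). We know of no earlier minimax result for (1) with dependent noises.

In this paper, we determine how far these rates can be improved when the marginals are kept and the independence of $U$ and $V$ is dropped. Set
$$r_*=\min(r,2),\qquad \Delta_n=\left(\frac{\log^{r_*}n}{n}\right)^{s/(s+1)} .$$
We prove that
$$\inf_{\mu\in\Pi}R_n(\mu)\asymp\Delta_n\qquad\text{for } s>4k+1,\tag{2}$$
the lower bound being valid for all $s>0$. Thus $k$ disappears from the rate, and $r$ only affects the logarithm. In particular, adding a well coupled noise $V$ to $XU$ makes estimation polynomially easier. For $r=1$, one coupling attains (2) for all $n$. For $r\ge 2$, our coupling depends on $n$, and a fixed one loses at most a power of $\log\log n$.

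The exponent $s/(s+1)$ also appears in Belomestny et al. (2016a), for direct observations. In that case, however, the rate $n^{-2s/(2s+1)}$ is attainable under a moment condition (Comte and Genon-Catalot (2018)). So (2) corresponds to a degree of ill-posedness $1/2$. We do not use the lower bounds of Belomestny et al. (2016a).

The mechanism is as follows. If part of $\mu$ lies on a curve, the density of $xU+V$ has an inverse square root singularity, produced by the point where the curve has slope $-x$. This leads to an equation of Abel type, of order $1/2$. No coupling can do better, because projections of a planar measure gain half a derivative on average over directions. This principle goes back to Kaufman (1968), and to the averaging lemmas of Golse et al. (1988). The logarithms come from the origin, where the dyadic intervals $[2^{-\ell},2^{1-\ell}]$ require different slopes and must share the mass of $\mu$. A Fourier inequality (Lemma 3.1) shows that this sharing is unavoidable, however rough $\mu$ is.

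Section 2 collects preliminaries. Section 3 gives the lower bound and treats the independent and comonotone couplings. Section 4 builds the coupling and the estimator which attain (2). The lemmas are proved in Section 5.

## 2. About the Laguerre basis and the noise operators

We write $\langle g,h\rangle=\int gh$, $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_B$ for the norm of $L^2(B)$. The Fourier transform is $\mathcal Fg(\xi)=\int e^{\mathrm i\xi x}g(x)dx$, and likewise for measures on $\mathbb R^2$. We set $h_\ell=2^{-\ell}$. Constants may depend on $k,r,\lambda,s,D$ and on fixed auxiliary functions, but never on $n$, $m$ or the coupling.

### 2.1. Laguerre basis and Sobolev-Laguerre balls

The functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, with $L_j$ the Laguerre polynomials, form an orthonormal basis of $L^2(\mathbb R^+)$. Let $S_m$ be the real span of $\varphi_0,\dots,\varphi_{m-1}$, and let $f_m$ be the projection of $f$ on $S_m$. For $s,D>0$, set
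$$|g|_s^2=\sum_{j\geq 0} j^s\langle g,\varphi_j\rangle^2,\qquad W^s(D)=\{g\in L^2(\mathbb R^+):|g|_s^2\le D\}.$$
Then $\|f-f_m\|^2\le Dm^{-s}$ on $W^s(D)$. It is classical (Abramowitz and Stegun (1964), Chapter 22) that $|\varphi_j|\le\sqrt2$ and $\mathcal L\varphi_j=(2j+1)\varphi_j$, where $\mathcal Lg=-(xg')'+xg$. Hence
$$\|g\|_\infty^2\le2m\|g\|^2,\qquad\int_0^\infty xg'(x)^2dx\le2m\|g\|^2,\qquad g\in S_m.\tag{3}$$

Fix a real $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. For an interval $B=[x_B,x_B+\delta_B]$, put $\psi_B(x)=\delta_B^{-1/2}\psi((x-x_B)/\delta_B)$.

**Lemma 2.1.**

(i) *If $s>4k+1$, then $\|f\|_\infty+\mathbb EX^{2k}$ is bounded over the densities $f\in W^s(D)$.*

(ii) *There are $A>1$ and a density $f_0$ with $|f_0|_s^2\le D/4$ and $f_0(x)\gtrsim(1+x)^{-A}$.*

(iii) *Let $m\geq1$. For non-overlapping intervals $B\subset[0,2]$ with $\delta_B\le x_B\le m\delta_B^2$, we have $|\sum_Bc_B\psi_B|_s^2\lesssim m^s\sum_Bc_B^2$.*

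### 2.2. Noise operators

For a finite signed measure $\nu$ on $(0,1]\times\mathbb R^+$, define
$$T_\nu g(z)=\int\frac1u\,g\Big(\frac{z-v}u\Big)\nu(du,dv),\qquad T_\nu^*\Psi(x)=\int\Psi(xu+v)\,\nu(du,dv),$$
where $g$ is extended by zero on $\mathbb R^-$. The density of $Z$ is $T_\mu f$, and
$$\mathcal F(T_\nu g)(\xi)=\int g(x)\,\mathcal F\nu(x\xi,\xi)\,dx.\tag{4}$$

Let $P(t)=t^k(1-t/\lambda)^r/k!$, and let $\partial$ denote differentiation. The next lemma is the inversion formula of Williamson (1956), also used in Propositions 4.1 and 4.2 of Belomestny et al. (2016a), combined with Gamma deconvolution.

**Lemma 2.2.** *Let $H$ be smooth on $\mathbb R^+$ and null near $0$, with derivatives of polynomial growth. Let $G\in C_c^\infty(0,\infty)$. Then*
$$T^*_{\mu_0}P(\partial)H=x^{-k}H,\qquad T_{\mu_0}\big(x^kP(-\partial)G\big)=G .$$

## 3. Lower bounds when the noises are coupled

### 3.1. Lower bound for all couplings

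**Theorem 3.1.** *Let $s,D>0$. For $n$ large enough, $\inf_{\mu\in\Pi}R_n(\mu)\gtrsim\Delta_n$.*

We use Assouad's method (see Tsybakov (2009)) in the following form. Let $g_1,\dots,g_N$ have disjoint supports and zero integrals. Suppose that $\sum_i|g_i|\le f_0/2$, and that $|\sum_{i\in E}g_i|_s^2\le D/4$ for every set $E$ of indices. Then
$$R_n(\mu)\ge\frac18\sum_i\|g_i\|^2\Big(1-n\int\frac{(T_\mu g_i)^2}{T_\mu f_0}\Big).\tag{5}$$
Indeed, averaging the risk over the densities $f_0+\sum_{i\in E}g_i$ gives the bound $\frac14\sum_i\|g_i\|^2(1-d_i)$. Here $d_i$ is the largest total variation distance between the sample laws of two hypotheses differing only by $g_i$. All hypotheses are at least $f_0/2$, so Pinsker's inequality gives $d_i^2\le n\int(T_\mu g_i)^2/T_\mu f_0$. Finally, $d_i\le(1+d_i^2)/2$.

**Proof of Theorem 3.1.** Let $m\ge4$ and $L=\lceil\frac12\min(s,1)\log_2m\rceil$. For $0\le\ell<L$, cut $[h_\ell,2h_\ell]$ into $N_\ell=\lceil\sqrt{mh_\ell}\,\rceil$ intervals of length $\delta_\ell=h_\ell/N_\ell$. Denote by $\psi_{\ell,i}$, $1\le i\le N_\ell$, the corresponding functions $\psi_B$. We have
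$$m\le x/\delta_\ell^2\le8m\qquad\text{for }x\in[h_\ell,2h_\ell].\tag{6}$$

We must bound the information carried by all scales together. The key step is the following inequality, where $\nu_V$ denotes the density of the second marginal of $\nu$.

**Lemma 3.1.** *There is an absolute constant $C$ such that, for every finite measure $\nu\ge0$ on $\mathbb R^2$ with $\nu_V\in L^2$ and every $M>0$,*
$$\iint_{M/2<x\xi^2\le M}|\mathcal F\nu(x\xi,\xi)|^2\,\frac{dx}x\,d\xi\le C\|\nu_V\|^2 .$$

It yields a bound which does not grow with the number of scales.

**Lemma 3.2.** *For every finite measure $\nu\ge0$ on $(0,1]\times\mathbb R^+$ with $\nu_V\in L^2$,*
$$\sum_{\ell<L}\frac1{h_\ell}\sum_i\|T_\nu\psi_{\ell,i}\|^2\lesssim\|\nu_V\|^2.$$

Next, we divide by the density of $Z$, which may be very small for some couplings.

**Lemma 3.3.** *Uniformly in $\mu\in\Pi$,*
$$\mathcal I(\mu):=\sum_{\ell<L}\frac1{h_\ell}\sum_i\int\frac{(T_\mu\psi_{\ell,i})^2}{T_\mu f_0}\lesssim(\log m)^{2-r_*}.$$

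Now take $g_{\ell,i}=c\,(m^sLN_\ell)^{-1/2}\psi_{\ell,i}$. Then $\sum\|g_{\ell,i}\|^2=c^2m^{-s}$ and $\|g_{\ell,i}\|_\infty\lesssim c(m^sh_\ell)^{-1/2}\le c$. By (6) and Lemma 2.1, the conditions of (5) hold for $c$ small. Since $N_\ell^2\ge mh_\ell$,
$$R_n(\mu)\ge\frac{c^2}{8m^s}\Big(1-\frac{c^2n\,\mathcal I(\mu)}{m^{s+1}L^2}\Big)\ge\frac{c^2}{8m^s}\Big(1-\frac{Cc^2n}{m^{s+1}\log^{r_*}m}\Big).$$
Choosing $m=(n/\log^{r_*}n)^{1/(s+1)}$ and $c$ small enough ends the proof. $\square$

### 3.2. Two particular couplings

The first result follows from the classical argument of Fan (1991) and serves only for comparison.

**Proposition 3.1.** *Let $s,D>0$. For $n$ large, $R_n(\mu_0)\gtrsim n^{-2s/(2s+2k+2r+1)}$. In the model with $V=0$, the same bound holds with $r=0$.*

The second shows that the marginals alone guarantee no polynomial rate.

**Proposition 3.2.** *Let $r=1$, $s\ge1/2$, $D>0$, and let $\mu\in\Pi$ be the comonotone coupling $U=1-e^{-\lambda V/k}$. For $n$ large, $R_n(\mu)\gtrsim(\log n)^{-2s}$.*

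## 4. Estimator of $f$ in the Laguerre basis under an optimal coupling

### 4.1. Construction of the coupling

We add to $\mu_0$ signed measures with null marginals. Each interval $[h_\ell,2h_\ell]$, $\ell\geq0$, is served by a periodic family of parabolas. The half-line $[2,\infty)$ is served by one logarithmic curve.

Fix $a\in C_c^\infty(1/2,5/2)$ with $0\le a\le1$ and $a=1$ on $[1,2]$. For $j\geq1$, set
$$\theta_j(y)=a(y)e^{\mathrm ijy^2/2},\qquad\kappa_j=e^{\mathrm i\pi/4}\sqrt{j/(2\pi)}.$$

**Lemma 4.1.** *There are $R\geq3$ and a real smooth function $b(u,w)=\sum_{j\in\mathbb Z}b_j(u)e^{-\mathrm ijw}$, null for $u\notin[1/R,R]$, with the following properties. The functions $\tau_j(u)=a(u)e^{-\mathrm iju^2/2}+b_j(u)$ satisfy $\tau_0=0$ and $\int\tau_j=0$. Moreover, the functions $\phi_j(y)=\kappa_j\int\tau_j(u)e^{\mathrm ijyu}du$ satisfy*
$$\sum_{j\ge1}\sup_{y\ge0}\,(1+y)^2|\phi_j(y)-\theta_j(y)|^2\le50^{-2}.$$

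Let $t_0=1/2$, $t_{\ell+1}=t_\ell-p_\ell$ and $I_\ell=(t_{\ell+1},t_\ell)$, where the lengths $p_\ell$ are chosen as follows.

- If $r=1$, they are determined by $t_\ell=\sqrt{h_\ell}/2$.
- If $r\ge2$, they are any numbers with $p_\ell\ge\sqrt{h_\ell}/32$ and $\sum_\ell p_\ell\le1/4$.

In both cases,
$$p_\ell\ge\sqrt{h_\ell}/32,\qquad I_\ell\subset[p_\ell,1/2],\qquad f_V\gtrsim1\text{ on }\textstyle\bigcup_\ell I_\ell.\tag{7}$$

Let $\epsilon>0$ be small and $d_\ell=\epsilon h_\ell$, so that $d_\ell/p_\ell\le32\epsilon\sqrt{h_\ell}$. All constants and smallness conditions below are uniform in $(p_\ell)$. Until $\epsilon$ is fixed in Proposition 4.1, only constants written $C_\epsilon$ depend on it.

*The parabolas.* Take a smooth $\chi_\ell$ with values in $[0,1]$, supported in the middle quarter of $I_\ell$, such that
$$\int\chi_\ell=p_\ell/16,\qquad|\chi_\ell^{(q)}|\lesssim p_\ell^{-q}\text{ for each }q,\qquad\mathcal F\chi_\ell(j/d_\ell)=0\text{ for }j\in\mathbb Z\setminus\{0\}.\tag{8}$$
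It is obtained by convolving a rescaled bump with the uniform density on $[-\pi d_\ell,\pi d_\ell]$. Define, in the sense of distributions,
$$\nu_\ell(du,dv)=\chi_\ell(v)\sum_{j\in\mathbb Z}\tau_j(u/\epsilon)e^{-\mathrm ijv/d_\ell}\,du\,dv.$$
By Poisson's formula, $\nu_\ell$ is the sum of two measures. One is positive and carried by the parabolas $v/d_\ell+u^2/(2\epsilon^2)\in2\pi\mathbb Z$. The other has density $\chi_\ell(v)b(u/\epsilon,v/d_\ell)$.

*The logarithmic curve.* Fix a smooth $\omega:\mathbb R^+\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\rho(t)=t^{k-1}\omega(t)$ and $\bar\rho=\int_0^1\rho$. With $u_t=\epsilon(1+t)$ and $v_t=\frac12-\epsilon\log t$, define $\nu_\infty$ by
$$\int F\,d\nu_\infty=\epsilon^{r+1}\Big[\int_0^1F(u_t,v_t)\rho(t)dt-\frac1{\bar\rho}\int_0^1\!\!\int_0^1F(u_t,v_{t'})\rho(t)\rho(t')\,dt\,dt'\Big].$$

*The corner.* If $r\ge2$, set $\nu_*=0$. If $r=1$, set
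$$\nu_*(du,dv)=-\omega_1(u/\epsilon^4)\,\omega_2(v)\,\mu_0(du,dv),$$
where $\omega_1,\omega_2:\mathbb R^+\to[-1,1]$ are smooth and satisfy the following conditions.

- $\omega_1=1$ on $[0,1]$, $\omega_1=0$ on $[8,\infty)$ and $\mathbb E\,\omega_1(U/\epsilon^4)=0$. Its derivatives are bounded uniformly in $\epsilon$.
- $\omega_2=1$ on some interval $[0,v_0]$, $\omega_2=0$ on $[1,\infty)$ and $\mathbb E\,\omega_2(V)=0$.

Each is obtained by subtracting a suitable multiple of a fixed bump from a fixed cut-off function.

**Lemma 4.2.** *There is $\alpha>0$ such that, for all small $\epsilon$,*
$$\mu=\mu_0+\nu_*+\alpha\Big(\nu_\infty+\sum_{\ell\ge0}\nu_\ell\Big)\tag{9}$$
*belongs to $\Pi$ and is at total variation distance $O(\epsilon)$ from $\mu_0$. If $r=1$, then $U\ge\epsilon^4$ almost surely on $\{V\le v_0\}$.*

In the rest of this section, $\alpha$ is fixed and $\mu$ is given by (9).

### 4.2. Estimator and upper risk bound

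Take $\zeta_\ell\in C_c^\infty(I_\ell)$, equal to $1$ on the middle half of $I_\ell$, with $|\zeta_\ell^{(q)}|\lesssim p_\ell^{-q}$. Fix a smooth real function $W$ with $W(w)=0$ for $w\le0$ and $W(w)=w^k$ for $w\ge1$. For $\ell\ge0$, odd $j\ge1$ and $\xi\geq0$, define
$$\Psi_{\ell,j}(z)=B_{\ell,j}\frac{P(\partial_z)[\zeta_\ell(z)e^{\mathrm ijz/d_\ell}]}{P(\mathrm ij/d_\ell)},\qquad B_{\ell,j}=\frac{16\kappa_j}{\alpha\epsilon\sqrt{h_\ell}\,p_\ell},$$
$$\Psi_\xi(z)=\epsilon^{k+r}P(\partial_z)\big[W(w)e^{\mathrm i\xi w}\big],\qquad w=\frac{z-1/2}{\epsilon}.$$

Let $\mathbb G$ be the space of real $g\in L^2(\mathbb R^+)$ with $\int(1+x)^k|g|<\infty$. The first family measures, up to a small error, the coefficients of $g$ on the functions $\theta_{\ell,j}(x)=h_\ell^{-1/2}\theta_j(x/h_\ell)$. Sums over $(\ell,j)$ are always restricted to odd $j\geq1$.

**Lemma 4.3.** *For $g\in\mathbb G$,*
$$\Big(\sum_{\ell,j}|\langle g,T_\mu^*\Psi_{\ell,j}-\theta_{\ell,j}\rangle|^2\Big)^{1/2}\le\Big(\frac18+C\epsilon\Big)\|g\|.$$

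For the second family, set
$$\gamma(x)=x+\log x+1,\qquad\Omega(x)=\omega(1/x)\Big(\frac{\gamma(x)}x\Big)^k,\qquad M(x)=\frac{\epsilon^k}{x^k}W\Big(\frac{x-1/2}\epsilon\Big).$$
The function $\Omega$ is null on $(0,1]$, at least $1$ on $[2,\infty)$, and bounded together with its derivative. The function $M$ is bounded and equals $(1-1/(2x))^k$ on $[1,\infty)$. Define $\tilde g$ on $\mathbb R$ by $\tilde g(\gamma(x))=g(x)\Omega(x)/\gamma'(x)$, so that
$$\mathcal F\tilde g(\xi)=\int g(x)\Omega(x)e^{\mathrm i\xi\gamma(x)}dx .$$

**Lemma 4.4.** *For $g\in\mathbb G$ and $\xi\ge0$,*
$$\langle g,T_\mu^*\Psi_\xi\rangle=\epsilon^re^{-\mathrm i\xi/(2\epsilon)}\mathcal F(Mg)(\xi/\epsilon)+\epsilon^{r+1}\Big[c(\xi)\mathcal F\tilde g(\xi)+(1+\xi)^{k+r-3/4}E_g(\xi)\Big],$$
*where $\|E_g\|\lesssim\|g\|$ and $|c(\xi)|\lesssim(1+\xi)^{k+r-1/2}$. Moreover, $|c(\xi)|\gtrsim\xi^{k+r-1/2}$ for $\xi$ larger than a constant.*

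Let $m\geq2$ be an integer and $\Lambda\ge\epsilon^{-1/2}$. Let $L_m$ be the largest $\ell$ with $h_\ell\ge1/(\Lambda^2m)$, and put
$$\mathcal A_m=\{(\ell,j):\ell\le L_m,\ j\text{ odd},\ 1\le j\le\Lambda^2\sqrt{mh_\ell}\}.$$
We view $\boldsymbol\Psi(z)=\big((\Psi_{\ell,j}(z))_{\ell,j},(\Psi_\xi(z))_\xi\big)$ as an element of the Hilbert space
$$\mathcal H=\mathbb C^{\mathcal A_m}\oplus L^2\big([0,\Lambda\sqrt m],(1+\xi)^{1-2k-2r}d\xi\big).$$
With $\mathbf Ag=\int g(x)T_\mu^*\boldsymbol\Psi(x)dx$, we have $\mathbb E\boldsymbol\Psi(Z)=\mathbf Af$. Our estimator is
$$\hat f_m=\arg\min_{g\in S_m}\Big\|\frac1n\sum_{i=1}^n\boldsymbol\Psi(Z_i)-\mathbf Ag\Big\|_{\mathcal H}.\tag{10}$$

**Proposition 4.1.** *Fix $\epsilon$ small enough, then $\Lambda$ large enough. Uniformly in $m$ and $(p_\ell)$, we have $\|\mathbf Ag\|_{\mathcal H}\lesssim\|g\|$ on $\mathbb G$ and $\|\mathbf Ag\|_{\mathcal H}\gtrsim\|g\|$ on $S_m$.*

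**Proof.** On the support of $a$, the variable $w=y^2/2$ stays in $(0,\pi)$. The functions $e^{\mathrm ijw}$, with $j\in\mathbb Z$ odd, form an orthogonal basis of $L^2(0,\pi)$. So, for real $g$,
$$\sum_{j}|\langle g,\theta_{\ell,j}\rangle|^2=\frac\pi2\int g(x)^2a(x/h_\ell)^2\frac{h_\ell}x\,dx.\tag{11}$$
With Lemmas 4.3 and 4.4, this gives the upper bound. Since $\Omega\ge1$ and $\gamma'\le2$ on $[2,\infty)$, it also gives
$$\|g\|\le2\Big(\sum_{\ell,j}|\langle g,\theta_{\ell,j}\rangle|^2\Big)^{1/2}+\|\mathcal F\tilde g\|_{\mathbb R^+}.\tag{12}$$
Let $g\in S_m$. We bound the right-hand side in three steps.

*Step 1: truncation.* Parseval's formula for the derivative gives
$$\sum_jj^2|\langle g,\theta_{\ell,j}\rangle|^2\lesssim\int_{h_\ell/2}^{5h_\ell/2}(g^2+h_\ell^2g'^2).$$
For $\ell\le L_m$, the omitted indices satisfy $j^2\ge\Lambda^2\max(1,mh_\ell)$. For $\ell>L_m$ we use (11). Then (3) gives
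$$\sum_{(\ell,j)\notin\mathcal A_m}|\langle g,\theta_{\ell,j}\rangle|^2\lesssim\frac1{\Lambda^2}\int\Big(g^2+\frac{xg'^2}m\Big)+\frac{\|g\|_\infty^2}{\Lambda^2m}\lesssim\frac{\|g\|^2}{\Lambda^2}.$$
By (3) again, $\|\tilde g'\|\lesssim\sqrt m\|g\|$. Hence $\|\mathcal F\tilde g\|_{[\Lambda\sqrt m,\infty)}\lesssim\|g\|/\Lambda$.

*Step 2: high frequencies, where the curve dominates.* Let $J=\epsilon^{-1/2}$. The first term in Lemma 4.4 has $L^2$-norm $O(\epsilon^{r+1/2}\|g\|)$. Dividing by $\epsilon^{r+1}c(\xi)$ and using $k+r\ge2$, we get
$$\|\mathcal F\tilde g\|_{[J,\Lambda\sqrt m]}\le C_\epsilon\|\mathbf Ag\|_{\mathcal H}+C(\epsilon^{-1/2}J^{-3/2}+J^{-1/4})\|g\|\le C_\epsilon\|\mathbf Ag\|_{\mathcal H}+C\epsilon^{1/8}\|g\|.$$

*Step 3: low frequencies, where $\mu_0$ dominates.* Lemma 4.4 on $[0,1]$ gives
$$\|\mathcal F(Mg)\|_{[0,1/\epsilon]}\le C_\epsilon\|\mathbf Ag\|_{\mathcal H}+C\epsilon^{1/2}\|g\|.$$
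Let $\eta\in L^2(\mathbb R)$ have norm $1$ and spectrum in $[-J,J]$. Then $\langle\tilde g,\eta\rangle=\langle Mg,\eta_1\rangle$, where $\eta_1=(\Omega/M)\,(\eta\circ\gamma)\mathbf 1_{[1,\infty)}$ satisfies $\|\eta_1\|\lesssim1$ and $\|\eta_1'\|\lesssim J$. We apply Plancherel's formula, split at the frequency $1/\epsilon$, and take the supremum over $\eta$. This yields
$$\|\mathcal F\tilde g\|_{[0,J]}\le C\|\mathcal F(Mg)\|_{[0,1/\epsilon]}+C\epsilon J\|g\|\le C_\epsilon\|\mathbf Ag\|_{\mathcal H}+C\epsilon^{1/2}\|g\|.$$

Inserting the three steps and Lemma 4.3 in (12) gives
$$\|g\|\le C_\epsilon\|\mathbf Ag\|_{\mathcal H}+\Big(\frac14+C\epsilon^{1/8}+\frac C\Lambda\Big)\|g\|.$$
The last factor is at most $1/2$ for $\epsilon$ small and $\Lambda$ large. $\square$

**Theorem 4.1.** *Let $\epsilon$ and $\Lambda$ be fixed as in Proposition 4.1. Assume that $f\in L^2(\mathbb R^+)$ and $\mathbb EX^{2k}<\infty$. Under the coupling (9), the estimator (10) satisfies*
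$$\mathbb E\|\hat f_m-f\|^2\lesssim\|f-f_m\|^2+\frac mn\Big(1+\mathbb EX^{2k}+\sum_{\ell\le L_m}\frac{\mathbb P(Z\in I_\ell)}{p_\ell^2}\Big).$$

**Proof.** Let $\bar{\boldsymbol\Psi}$ be the empirical mean in (10). By Proposition 4.1 and the definition of $\hat f_m$,
$$\|\hat f_m-f_m\|\lesssim\|\mathbf A(\hat f_m-f_m)\|_{\mathcal H}\le2\|\bar{\boldsymbol\Psi}-\mathbf Af_m\|_{\mathcal H}\lesssim\|\bar{\boldsymbol\Psi}-\mathbf Af\|_{\mathcal H}+\|f-f_m\|.$$
Moreover, $\mathbb E\|\bar{\boldsymbol\Psi}-\mathbf Af\|_{\mathcal H}^2\le\mathbb E\|\boldsymbol\Psi(Z)\|_{\mathcal H}^2/n$. As $d_\ell\le p_\ell$, Leibniz's formula gives
$$|\Psi_{\ell,j}|^2\lesssim\frac j{h_\ell p_\ell^2}\mathbf 1_{I_\ell},\qquad|\Psi_\xi(z)|\lesssim(1+\xi)^{k+r}(1+z)^k.$$
It remains to sum over $j\le\Lambda^2\sqrt{mh_\ell}$, to integrate over $\xi\le\Lambda\sqrt m$, and to use $Z\le X+V$. $\square$

### 4.3. Rate of convergence

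**Corollary 4.1.** *Let $s>4k+1$ and $D>0$. As $n\to\infty$,*
$$\inf_{\mu\in\Pi}R_n(\mu)\asymp\Delta_n.$$
*The same holds if the infimum is restricted to any fixed total variation neighbourhood of $\mu_0$. If $r=1$, a single coupling satisfies $R_n(\mu)\asymp\Delta_n$. If $r\ge2$, a single coupling satisfies $R_n(\mu)\lesssim\Delta_n(\log\log n)^{4s/(s+1)}$.*

**Proof.** The lower bound is Theorem 3.1. For the upper bound, we use Lemma 2.1(i) and estimate the sum $\Sigma_m$ over $\ell$ in Theorem 4.1. Note that $L_m\asymp\log m$.

Let $r=1$. If $t_\ell\le v_0$, Lemma 4.2 gives
$$\mathbb P(Z\in I_\ell)\le\mathbb P(V\le t_\ell)\,\mathbb P(X\le t_\ell/\epsilon^4)\lesssim\|f\|_\infty\,p_\ell^2.$$
The finitely many other terms are bounded, so $\Sigma_m\lesssim\log m$.

Let $r\ge2$. The $I_\ell$ are disjoint, so $\Sigma_m\le\max_{\ell\le L_m}p_\ell^{-2}$. The choice
$$32p_\ell=\sqrt{h_\ell}+\frac{\mathbf 1_{\ell\le L_m}}{L_m+1}$$
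is admissible and gives $\Sigma_m\lesssim\log^2m$.

In both cases the risk is $O(m^{-s}+m\log^{r_*}m/n)$, and we take $m\asymp(n/\log^{r_*}n)^{1/(s+1)}$. The statement on neighbourhoods follows from Lemma 4.2. Finally, for $r\geq2$, the fixed choice $32p_\ell=\sqrt{h_\ell}+(\ell+3)^{-1}\log^{-2}(\ell+3)$ is admissible and gives $\Sigma_m\lesssim(\log m)^2(\log\log m)^4$ for large $m$. Optimizing in $m$ gives the last claim. $\square$

**Remark 4.1.** The condition $s>4k+1$ is used only through Lemma 2.1(i). For smaller $s$, the upper bound holds on any subset of the ball where $\|f\|_\infty+\mathbb EX^{2k}$ is bounded. We do not claim it on the whole ball.

## 5. Proofs

We use the stationary phase formula in the following form (Hörmander (1983), Section 7.7). Let $\phi$ be real and smooth on a compact interval, with a single critical point $\sigma_0$, which is interior. Suppose that $\phi(\sigma_0)=0$ and $\phi''(\sigma_0)=\pm1$. For smooth $F$ supported in this interval and $\xi\ge1$,
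$$\int Fe^{\mathrm i\xi\phi}=\sqrt{2\pi/\xi}\,e^{\pm\mathrm i\pi/4}F(\sigma_0)+O(\xi^{-3/2}\|F\|_{C^4}).\tag{13}$$

### 5.1. Proofs of the lemmas of Section 2

**Proof of Lemma 2.1.** (i) We have $|\langle f,\varphi_0\rangle|\le\sqrt2$ and $s>1$, so $\|f\|_\infty\le\sqrt2\sum_j|\langle f,\varphi_j\rangle|\lesssim1$. The recurrence $2x\varphi_j=(2j+1)\varphi_j-(j+1)\varphi_{j+1}-j\varphi_{j-1}$ gives
$$\int(1+x)^sg^2\lesssim\sum_j(1+j)^s\langle g,\varphi_j\rangle^2$$
for even integers $s$. Interpolation of weighted $L^2$ spaces extends this to all $s\ge0$. The Cauchy-Schwarz inequality then bounds $\mathbb EX^{2k}$, because $\int(1+x)^{4k-s}dx<\infty$.

(ii) Fix an integer $N\ge s/2$ and put $A=N+2$. Then $\mathcal L^N(1+x)^{-A}\in L^2$. Integration by parts against $\varphi_j$ produces no boundary term, so $|(1+x)^{-A}|_s<\infty$. As $|e^{-x}|_s=0$, we can take $f_0=(1-c)e^{-x}+c(A-1)(1+x)^{-A}$ with $c$ small.

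(iii) In the variable $y=(x-x_B)/\delta_B$,
$$\mathcal L=-\frac{x_B}{\delta_B^2}\,\partial_y\Big(1+\frac{\delta_B}{x_B}y\Big)\partial_y+x .$$
Hence $\|\mathcal L^N\psi_B\|\lesssim m^N$. The supports are disjoint, so $g=\sum c_B\psi_B$ satisfies $|g|_{2N}\le\|\mathcal L^Ng\|\lesssim m^N\|g\|$. Hölder's inequality concludes. $\square$

**Proof of Lemma 2.2.** Write $V$ as a sum of $r$ exponential variables. Integration by parts gives $\mathbb E[(1-\partial/\lambda)^rF](y+V)=F(y)$ for $F=H^{(k)}$, and $f_V*(1+\partial/\lambda)^rG=G$. By Taylor's formula, $\mathbb EH^{(k)}(xU)/k!=x^{-k}H(x)$, which proves the first identity. For the second, apply Taylor's formula to $G_1=(1+\partial/\lambda)^rG$:
$$\int_y^\infty\frac1xf_U\Big(\frac yx\Big)\frac{(-x)^k}{k!}G_1^{(k)}(x)\,dx=G_1(y).\qquad\square$$

### 5.2. Proofs of the lemmas of Section 3.1

**Proof of Lemma 3.1.** We combine telescoping with positivity, in the spirit of Kovač (2012). For $p,q>0$, set
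$$F(p,q)=\frac1p\iint e^{-\eta^2/p^2-\xi^2/q^2}|\mathcal F\nu(\eta,\xi)|^2d\eta\,d\xi .$$
Computing the Gaussian integrals gives
$$F(p,q)=\pi q\iint e^{-p^2(u-u')^2/4-q^2(v-v')^2/4}\,\nu(du,dv)\,\nu(du',dv').$$
Since $\nu\ge0$, the function $F$ is nonincreasing in $p$. By Young's inequality, $0\le F\le2\pi^{3/2}\|\nu_V\|^2$. For $j\in\mathbb Z$, monotonicity gives
$$F(M2^{-j},2^j)-F(M2^{-j},2^{j-1})\le F(M2^{-j},2^j)-F(M2^{-(j-1)},2^{j-1}).$$
The right-hand sides telescope, and their sum is at most $2\pi^{3/2}\|\nu_V\|^2$.

The function $e^{-t^2}-e^{-4t^2}$ is nonnegative, and bounded away from zero on $[1,2]$. So the left-hand side is at least
$$c\,\frac{2^j}M\iint_{|\eta|\le M2^{-j},\ 2^j\le|\xi|<2^{j+1}}|\mathcal F\nu(\eta,\xi)|^2d\eta\,d\xi.$$
Summing over $j$, we obtain
$$\iint_{|\eta\xi|\le M}\frac{|\xi|}M|\mathcal F\nu(\eta,\xi)|^2d\eta\,d\xi\le C\|\nu_V\|^2.$$
Now substitute $\eta=x\xi$, and use $1/x\le2\xi^2/M$ on the domain of the lemma. $\square$

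**Proof of Lemma 3.2.** For dyadic $\varepsilon\le1$, let $\nu^\varepsilon$ be the restriction of $\nu$ to $\{\varepsilon/2<u\le\varepsilon\}$, and let $\nu^{\varepsilon,\pm}=(u/\varepsilon)^{\pm1}\nu^\varepsilon$. Fix $\ell$ and $\xi\neq0$, and put
$$t=\varepsilon\delta_\ell|\xi|,\qquad Y_{\varepsilon,i}=\mathcal F(T_{\nu^\varepsilon}\psi_{\ell,i})(\xi).$$
Both the primitive and the derivative of $\psi$ belong to $C_c^\infty(0,1)$. We may therefore integrate by parts in (4) in either direction. The Cauchy-Schwarz inequality on the disjoint supports then gives, for both signs,
$$\sum_i|Y_{\varepsilon,i}|^2\lesssim t^{\pm2}\int_{h_\ell}^{2h_\ell}|\mathcal F\nu^{\varepsilon,\pm}(x\xi,\xi)|^2dx.$$
We use the sign $+$ when $t\le1$ and the sign $-$ otherwise. Since $\sum_\varepsilon\min(t,1/t)\le4$,
$$\Big|\sum_\varepsilon Y_{\varepsilon,i}\Big|^2\le4\sum_\varepsilon\max(t,1/t)|Y_{\varepsilon,i}|^2 .$$

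By (6), $t^2\asymp y:=\varepsilon^2x\xi^2/m$ on $[h_\ell,2h_\ell]$. By Plancherel's formula, the sum to be bounded is thus at most a constant times
$$\sum_{\varepsilon,\pm}\iint_{x>0}\min(y,1/y)^{1/2}\,|\mathcal F\nu^{\varepsilon,\pm}(x\xi,\xi)|^2\,\frac{dx}x\,d\xi.$$
By Lemma 3.1, the region $2^{j-1}<y\le2^j$ contributes $O(2^{-|j|/2}\|\nu_V^\varepsilon\|^2)$ to each integral. Finally, $\sum_\varepsilon\|\nu_V^\varepsilon\|^2\le\|\nu_V\|^2$, because the $\nu^\varepsilon_V$ are nonnegative with sum $\nu_V$. $\square$

**Proof of Lemma 3.3.** Let $g_0=T_\mu f_0$. For a restriction $\nu$ of $\mu$, define $\mathcal I(\nu)$ with $T_\nu$ in the numerators and $g_0$ in the denominators. By Minkowski's inequality, $\mathcal I^{1/2}$ is countably subadditive. A point $(u,v)$ contributes to $T_\nu\psi_{\ell,i}(z)$ only if $z\in[v,v+2u]$.

Let $p=\mathbb P(V\le z)\asymp\min(z,1)^r$. As $\mathbb P(U\le u)\le ku$, the event $\{V\le z,\ U\ge p/(2k)\}$ has probability at least $p/2$. By Lemma 2.1(ii),
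$$g_0(z)\gtrsim\mathbb E\big[\mathbf 1_{V\le z}(1+z/U)^{-A}\big]\gtrsim p\,(1+z/p)^{-A}.\tag{14}$$

*Case $r=1$.* Here $g_0(z)\gtrsim\min(z,1)(1+z)^{-A}$. Choose a dyadic $t_*\in[1/(2m),1/m]$. Split $\mu$ into its restriction $\mu'$ to $\{v<t_*\}$ and its restrictions $\mu_t$ to $\{t\le v<2t\}$, for dyadic $t\ge t_*$.

The mass of $\mu'$ is $O(1/m)$, and $(T_{\mu'}\psi_{\ell,i})^2\le g_0\,T_{\mu'}(\psi_{\ell,i}^2/f_0)$. So $\mathcal I(\mu')\lesssim m^{-1}\sum_\ell N_\ell/h_\ell\lesssim1$.

The function $T_{\mu_t}\psi_{\ell,i}$ is supported in $[t,2t+2]$. For $t\ge2$, Lemma 3.2 gives $\mathcal I(\mu_t)\lesssim t^Ae^{-\lambda t}$, and the square roots are summable. For the remaining pieces, $\sum_{t\le z}t\le2z$ gives
$$\frac1z\Big(\sum_{t_*\le t\le1}T_{\mu_t}\psi_{\ell,i}(z)\Big)^2\le2\sum_{t_*\le t\le1}\frac{(T_{\mu_t}\psi_{\ell,i}(z))^2}t.$$
Since $g_0(z)\gtrsim z$ on $(0,4]$, Lemma 3.2 yields
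$$\mathcal I\Big(\sum_{t_*\le t\le1}\mu_t\Big)\lesssim\sum_{t_*\le t\le1}\frac{\|f_V\|^2_{[t,2t]}}t\lesssim\log m .$$

*Case $r\ge2$.* By (14), $g_0(z)\gtrsim\min(z,1/z)^B$ for some $B\ge1$. We need a second lower bound, valid for most points. Tile $(0,1]\times\mathbb R^+$ by the cells
$$Q=(\varepsilon/2,\varepsilon]\times[j\varepsilon,(j+1)\varepsilon),\qquad\varepsilon\le1\text{ dyadic},\ j\ge0 .$$
For $(u,v)\in Q$, put
$$\Gamma(u,v)=\min\big(1,\ \varepsilon^{-1}\mu\{(u',v')\in Q:v'\le v\}\big).$$
If $z\in[v,v+2u]$, the points counted here satisfy $0\le(z-v')/u'\le6$. Hence $g_0(z)\gtrsim\Gamma(u,v)$. Moreover, $\mu(Q\cap\{\Gamma\le y\})\le y\varepsilon$ for $0\le y<1$. In particular, $\Gamma>0$ almost everywhere.

For dyadic $t>0$ and dyadic $\varepsilon,y\le1$, let $\nu$ be the restriction of $\mu$ to
$$\{t\le v<2t,\quad\varepsilon/2<u\le\varepsilon,\quad y/2<\Gamma\le y\}.$$
Put $\beta=1/(2B)$. At most $t/\varepsilon+2$ cells are involved, so the mass $|\nu|$ of $\nu$ satisfies
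$$|\nu|\le\min(k\varepsilon,(t+2)y)\lesssim(1+t)\,y^{1-\beta/2}\varepsilon^{\beta/2}.$$
Wherever some $T_\nu\psi_{\ell,i}$ is nonzero,
$$g_0\gtrsim\max\big(y,\min(t,1/t)^B\big)\ge y^{1-\beta}\min(t,1/t)^{1/2}.$$
Since $r\geq2$, we also have $\|\nu_V\|^2\le|\nu|\sup_{[t,2t]}f_V\lesssim|\nu|\,te^{-\lambda t/2}$. Lemma 3.2 now gives
$$\mathcal I(\nu)\lesssim(y\varepsilon)^{\beta/2}\,t^{1/2}(1+t)^2e^{-\lambda t/2}.$$
The square roots are summable over $(t,\varepsilon,y)$, so $\mathcal I(\mu)\lesssim1$. $\square$

### 5.3. Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Cut $[1,2]$ into $N$ equal intervals $B_i$ and set
$$g_i=cN^{-s-k-r-1/2}x^kP(-\partial)\psi_{B_i}.$$
By Lemma 2.2, $T_{\mu_0}g_i=cN^{-s-k-r-1/2}\psi_{B_i}$, and in particular $\int g_i=0$. For large $N$, we have $\|g_i\|^2\asymp c^2N^{-2s-1}$ and $\|g_i\|_\infty\lesssim c$. The proof of Lemma 2.1(iii), with $m=2N^2$, gives $|\sum_{i\in E}g_i|_s\lesssim c$. Finally, $T_{\mu_0}f_0\gtrsim1$ on $[1,2]$. Apply (5) with $N\asymp n^{1/(2s+2k+2r+1)}$ and $c$ small. The argument is the same for $V=0$ and $r=0$. $\square$

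**Proof of Proposition 3.2.** Let $\beta=\lambda/k$ and $x_0=\min(1,1/(8\beta))$. For $z\ge0$ and complex $|x|\le x_0$, the map $v\mapsto z-x(1-e^{-\beta v})$ sends the disc $|v-z|\le1/(2\beta)$ into itself, with Lipschitz constant at most $1/4$. Its fixed point $v=v(x,z)$ is holomorphic in $x$. So is
$$p(x,z)=\frac{\lambda e^{-\lambda v}}{1+\beta xe^{-\beta v}},$$
and $|p(x,z)|\asymp e^{-\lambda z}$. For $0<x<x_0$, the function $p(x,\cdot)$ is the density of $xU+V$. Hence $T_\mu f_0(z)\gtrsim e^{-\lambda z}$.

Cut $[x_0/4,x_0/2]$ into $N+1$ equal intervals $B$. Some combination $g$ of the $\psi_B$ has norm $cN^{-s}$ and is orthogonal to all polynomials of degree less than $N$. Lemma 2.1(iii) gives $|g|_s\lesssim c$, and $\|g\|_\infty\lesssim cN^{1/2-s}\le c$. Cauchy's estimates for the Taylor series of $p(\cdot,z)$ give $|T_\mu g(z)|\lesssim2^{-N}e^{-\lambda z}$. Thus $\int(T_\mu g)^2/T_\mu f_0\lesssim4^{-N}$. Apply (5) to the single function $g$, with $N=\lceil\log n\rceil$ and $c$ small. $\square$

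### 5.4. Proofs of the lemmas of Section 4.1

**Proof of Lemma 4.1.** Take $b_0=-a$ and $b_{-j}=\overline{b_j}$. For $j$ larger than some $j_0$, take $b_j=-e_ja$, where $e_j=\int a(u)e^{-\mathrm iju^2/2}du/\int a$. The phase has no critical point on the support of $a$, so $e_j$ decays faster than any power of $j$.

For $y\le5$, formula (13) gives
$$\kappa_j\int a(u)e^{\mathrm ij(yu-u^2/2)}du=\theta_j(y)+O(1/j).$$
For $y\ge5$, we have $\theta_j(y)=0$, and two integrations by parts bound the left-hand side by $C\sqrt j\,(jy)^{-2}$. Hence $(1+y)|\phi_j(y)-\theta_j(y)|\lesssim1/j$. Choose $j_0$ so that the indices $j>j_0$ contribute at most $50^{-2}/2$.

For $1\le j\le j_0$, we are free to choose any complex $\tau_j\in C_c^\infty(0,\infty)$ with zero integral. It suffices to show that $\theta_j$ lies in the closure of the Fourier transforms of such functions. The closure is taken in the space of continuous $\phi$ on $[0,\infty)$ with $(1+y)\phi(y)\to0$ at infinity, normed by $\sup(1+y)|\phi(y)|$.

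A continuous functional on this space has the form $\phi\mapsto\int(1+y)\phi\,d\varsigma$, with $\varsigma$ a finite complex measure on $[0,\infty)$. Suppose that it vanishes on $\mathcal F(\eta')$ for every $\eta\in C_c^\infty(0,\infty)$. Then the Fourier transform of the tempered distribution $y(1+y)\varsigma$ vanishes on $(0,\infty)$. This transform is the boundary value of a function holomorphic in the upper half-plane. By uniqueness of such boundary values (Hörmander (1983), Section 3.1), it vanishes identically. So $\varsigma$ is carried by $\{0\}$, and the functional vanishes on $\theta_j$. The Hahn-Banach theorem gives the required $\tau_j$.

Finally, take $R$ so large that $[1/R,R]$ contains all the supports. $\square$

**Proof of Lemma 4.2.** The first marginal of $\nu_\ell$ is null by (8) and $\tau_0=0$. The second is null because $\int\tau_j=0$. The marginals of $\nu_\infty$ and $\nu_*$ are null by construction.

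The negative part of $\nu_\ell$ has density at most $\|b\|_\infty$ on $[\epsilon/R,R\epsilon]\times I_\ell$, and vanishes elsewhere. That of $\nu_\infty$ has density at most $Ce^{-(v-1/2)/\epsilon}$ on $[\epsilon,2\epsilon]\times[1/2,\infty)$, and vanishes elsewhere. By (7), for small $\epsilon$, the sum of these negative parts is at most $C'\mathbf 1_{\epsilon/R\le u\le R\epsilon}\,\mu_0$, with $C'$ independent of $\epsilon$.

On this strip $\nu_*=0$, while $\mu_0+\nu_*\ge0$ everywhere. So $\alpha=1/C'$ gives $\mu\ge0$. Each perturbation has total mass zero, and the negative parts have total mass $O(\epsilon)$. This proves the convergence of (9) and the total variation bound. If $r=1$, then $\mu$ vanishes on $(0,\epsilon^4]\times[0,v_0]$, which is the last claim. $\square$

### 5.5. Proofs of the lemmas of Section 4.2

Put $x_\ell=p_\ell/(8R\epsilon)$. For small $\epsilon$, we have $x_\ell\ge3\sqrt{h_\ell}$. If $x\le x_\ell$ and $(u,v)$ is in the support of $\nu_\ell$, then $xu+v$ lies in the middle half of $I_\ell$. We first show that larger values of $x$, and the measure $\nu_*$, have a negligible effect.

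**Lemma 5.1.** *For $g\in\mathbb G$, there is a smooth function $G$ on $(0,\infty)$ such that, for each test function $\Psi$ of Section 4.2,*
$$\Big\langle g,\ T_{\nu_*}^*\Psi+\alpha\sum_{\ell\geq0}\mathbf 1_{x>x_\ell}T_{\nu_\ell}^*\Psi\Big\rangle=\langle G,\Psi\rangle .$$
*For each fixed $q\ge0$, it satisfies $\|z^qG^{(q)}\|\lesssim\epsilon^{r+1}\|g\|$.*

**Proof.** For $x>x_\ell$, the image of $\nu_\ell$ by $(u,v)\mapsto xu+v$ has density
$$K_\ell(x,z)=\frac1x\sum_{j\ne0}\int\tau_j\Big(\frac{z-v}{\epsilon x}\Big)\chi_\ell(v)e^{-\mathrm ijv/d_\ell}dv.$$
Applying $\partial_z^q$ replaces $\tau_j$ by $(\epsilon x)^{-q}\tau_j^{(q)}$. The function $\tau_j^{(q)}$ is the sum of $b_j^{(q)}$ and of $e^{-\mathrm iju^2/2}$ times a function whose derivatives are all $O(|j|^q)$.

We work in the variable $v/p_\ell$. Since $p_\ell/(\epsilon x)\le8R$, all derivatives of the amplitudes are $O(|j|^q)$. The phase is $jp_\ell/d_\ell$ times a polynomial of degree at most two, whose first derivative is $-1+O(\epsilon)$ on the support and whose second derivative is $O(\epsilon)$. Integrating by parts $N\ge q+2$ times and summing over $j$ gives
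$$|\partial_z^qK_\ell(x,z)|\lesssim x^{-1}(\epsilon x)^{-q}(d_\ell/p_\ell)^N.$$
Recall that $d_\ell/p_\ell\le32\epsilon\sqrt{h_\ell}$ and $x\ge\sqrt{h_\ell}$, and note that $K_\ell(x,z)=0$ for $z>1+x$. Taking $N$ large, we get
$$|z^q\partial_z^qK_\ell(x,z)|\lesssim\epsilon^{r+1}h_\ell\,(1+x)^{-1}\mathbf 1_{z\le1+x}.\tag{15}$$

For $r=1$, put $y=\epsilon^4x$, $F_1(u)=\omega_1(u)f_U(\epsilon^4u)$ and $F_2=\omega_2f_V$. The image of $\nu_*$ has density
$$K_*(x,\cdot)=-\epsilon^4\,[y^{-1}F_1(\cdot/y)]*F_2 .$$
The operator $\mathcal DF=(zF)'$ commutes with dilations. For functions on $\mathbb R^+$, it satisfies $\mathcal D(F*\tilde F)=\mathcal DF*\tilde F+F*\mathcal D\tilde F$. As $z^q\partial_z^q$ is a polynomial in $\mathcal D$, we deduce
$$|z^q\partial_z^qK_*(x,z)|\lesssim\epsilon^4(1+y)^{-1}\mathbf 1_{z\le8(1+y)}.\tag{16}$$

By Hardy's inequality, the kernel $(1+x)^{-1}\mathbf 1_{z\le8(1+x)}$ defines a bounded operator on $L^2(\mathbb R^+)$. So the kernels in (15) have operator norm $O(\epsilon^{r+1}h_\ell)$. After rescaling, the kernel in (16) has norm $O(\epsilon^2)=O(\epsilon^{r+1})$. We take
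$$G=\int g(x)\Big(K_*+\alpha\sum_\ell\mathbf 1_{x>x_\ell}K_\ell\Big)(x,\cdot)\,dx,$$
with $K_*=0$ if $r\geq2$. $\square$

**Proof of Lemma 4.3.** By Leibniz's formula and $d_\ell\le p_\ell$, we have $\Psi_{\ell,j}(z)=B_{\ell,j}\zeta_{\ell,j}(z)e^{\mathrm ijz/d_\ell}$. Here $\zeta_{\ell,j}\in C_c^\infty(I_\ell)$ equals $1$ on the middle half of $I_\ell$, and $|\zeta_{\ell,j}^{(q)}|\lesssim p_\ell^{-q}$.

By the supports, $T_{\nu_\infty}^*\Psi_{\ell,j}=0$, and $T_{\nu_{\ell'}}^*\Psi_{\ell,j}(x)=0$ for $\ell'\ne\ell$ and $x\le x_{\ell'}$. For $x\le x_\ell$, property (8) gives exactly
$$\alpha T_{\nu_\ell}^*\Psi_{\ell,j}(x)=\alpha B_{\ell,j}\frac{p_\ell}{16}\int\tau_j(u/\epsilon)e^{\mathrm ijxu/d_\ell}du=h_\ell^{-1/2}\phi_j(x/h_\ell).$$

The function $\theta_{\ell,j}$ vanishes beyond $x_\ell$. By Lemma 4.1, the difference between this main term and $\theta_{\ell,j}$ therefore contributes at most
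$$\frac1{50}\Big(\sum_\ell\Big(\int\frac{|g(x)|\,dx}{\sqrt{h_\ell}\,(1+x/h_\ell)}\Big)^2\Big)^{1/2}\le\frac6{50}\|g\|\le\frac{\|g\|}8.$$
Indeed, the inner integral is at most $\sum_{i\in\mathbb Z}2^{-|i-\ell|/2}\|g\|_{[h_i,2h_i]}$, and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

Two terms remain. By Lemma 2.2 and (7),
$$\|T_{\mu_0}^*\Psi_{\ell,j}\|\lesssim|B_{\ell,j}|(d_\ell/j)^{k+r}p_\ell^{1/2-k}\le|B_{\ell,j}|(d_\ell/j)^2p_\ell^{-3/2}.$$
With $G$ from Lemma 5.1, two integrations by parts and (7) give
$$|\langle G,\Psi_{\ell,j}\rangle|\le|B_{\ell,j}|(d_\ell/j)^2\int|(G\zeta_{\ell,j})''|\lesssim|B_{\ell,j}|(d_\ell/j)^2p_\ell^{-3/2}\|g\|.$$
Finally, $|B_{\ell,j}|(d_\ell/j)^2p_\ell^{-3/2}\lesssim\epsilon\,j^{-3/2}h_\ell^{1/4}$, and this sequence has $\ell^2$-norm $O(\epsilon)$. $\square$

**Proof of Lemma 4.4.** In the variable $w$, we have $\Psi_\xi=G_\xi^{(k)}(w)$, where
$$G_\xi(w)=\frac1{k!}\Big(\epsilon-\frac{\partial_w}\lambda\Big)^r[W(w)e^{\mathrm i\xi w}]=\sum_{q=0}^rc_q(\xi)W^{(q)}(w)e^{\mathrm i\xi w},\qquad|c_q(\xi)|\lesssim(1+\xi)^r.\tag{17}$$

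By Lemma 2.2, the measure $\mu_0$ produces the first term of the statement. The measures $\nu_\ell$ contribute nothing for $x\le x_\ell$, because $\Psi_\xi$ vanishes on $[0,1/2]$. The term of Lemma 5.1 equals $(-\epsilon)^k\int G^{(k)}(z)G_\xi(w)dz$. We have $\epsilon^k|W^{(q)}(w)|\lesssim z^k$. By (17) and Plancherel's formula, this term is $(1+\xi)^r$ times a function of norm $O(\epsilon^{r+1}\|g\|)$. It is absorbed in $E_g$.

It remains to treat $\nu_\infty$. We have $T_{\nu_\infty}^*\Psi_\xi=\epsilon^{r+1}(N_\xi-\bar N_\xi)$, where $N_\xi$ comes from the curve and $\bar N_\xi$ from the double integral. With $\sigma=xt$ and $\phi(\sigma)=\sigma-1-\log\sigma$,
$$N_\xi(x)=x^{-k}\int_0^\infty G_\xi^{(k)}\big(\gamma(x)+\phi(\sigma)\big)\sigma^{k-1}\omega(\sigma/x)\,d\sigma.$$
Split this integral with a cut-off $\chi\in C_c^\infty(1/2,2)$ equal to $1$ near $\sigma=1$.

*Step 1: the stationary point.* The part containing $\chi$ vanishes for $x\le1/2$. It equals
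$$e^{\mathrm i\xi\gamma(x)}\sum_{q=0}^{k+r}\tilde c_q(\xi)\int F_q(x,\sigma)e^{\mathrm i\xi\phi(\sigma)}d\sigma,$$
where
$$F_q(x,\sigma)=x^{-k}W^{(q)}(\gamma(x)+\phi(\sigma))\,\omega(\sigma/x)\,\sigma^{k-1}\chi(\sigma).$$
Here $|\tilde c_q(\xi)|\lesssim(1+\xi)^{k+r-q}$ and $|\tilde c_0(\xi)|\gtrsim\xi^{k+r}$.

The functions $F_q$ for $q\ge1$, and the function $F_0-\Omega(x)\sigma^{k-1}\chi(\sigma)$, are $O(1/x)$ together with their derivatives in $\sigma$. The last one vanishes at $\sigma=1$. By (13), this part of $\alpha N_\xi(x)$ is
$$c(\xi)\Omega(x)e^{\mathrm i\xi\gamma(x)}+O\Big(\frac{(1+\xi)^{k+r-3/2}}{1+x}\Big),\qquad c(\xi)=\alpha\tilde c_0(\xi)\int\sigma^{k-1}\chi(\sigma)e^{\mathrm i\xi\phi(\sigma)}d\sigma .$$
Formula (13) also gives the stated bounds on $c(\xi)$. The error is absorbed in $E_g$, because $(1+\xi)^{-3/4}(1+x)^{-1}$ is square integrable in $(x,\xi)$.

*Step 2: the rest.* The part containing $1-\chi$, minus $\bar N_\xi(x)$, has the form $\int K(x,w)G_\xi^{(k)}(w)dw$. The kernel $K(x,\cdot)$ is smooth, null for $w<x$, and decays exponentially with its derivatives. Put $\Phi(y)=(1+|y|)^{-2}$. We claim that
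$$(1+w)^k|\partial_w^kK(x,w)|\lesssim\Phi(w-x)+\int_0^1\Phi(w-x-xt)\,dt+\mathbf 1_{x\ge1}\Big(\Phi(w-\gamma(x))+\frac{\mathbf 1_{x\le w\le3x}}x\Big).\tag{18}$$
The right-hand side has uniformly bounded integrals in $x$ and in $w$. By Schur's test, it defines a bounded operator on $L^2$. Integrating by parts $k$ times and using (17) and Plancherel's formula, we find that this part contributes $(1+\xi)^r$ times a function of norm $O(\|g\|)$. So it only remains to prove (18).

On each branch $\sigma<1$ and $\sigma>1$, use the variable $y=\phi(\sigma)=w-\gamma(x)$. The contribution to $K$ is $x^{-k}Q$, where
$$Q=(1-\chi(\sigma))\frac{\sigma^k}{|\sigma-1|}\,\omega(\sigma/x),\qquad\partial_w=\frac\sigma{\sigma-1}\partial_\sigma.$$

On the branch $\sigma<1$, we have $|\partial_w^kQ|\lesssim\sigma^k\mathbf 1_{\sigma\le x}$. For $x\le1$, use $\sigma/x\le e^{1-(w-x)}$. For $x\ge1$, use $\sigma\le e^{-y}$ and $1+w\lesssim x(1+y)$. Both cases comply with (18).

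On the branch $\sigma>1$, the support satisfies $1+y\le\sigma\le x$, hence $x\geq1$ and $x\le w\le3x$. The derivative of order $q$ of $\sigma^{k-1}\omega(\sigma/x)$ is $O(\sigma^{k-1-q})$, uniformly in $x$. Since $\sigma/(\sigma-1)=1+1/(\sigma-1)$,
$$\partial_w^kQ=\partial_\sigma^k\big[\sigma^{k-1}\omega(\sigma/x)\big]+O(\sigma^{-2})=x^{-1}\rho^{(k)}(\sigma/x)+O(\Phi(y)).$$
This also complies with (18).

Finally, the kernel of $\bar N_\xi$ is $\bar\rho^{-1}\int_0^1\rho(t)\rho_1(w-x-xt)dt$, where $\rho_1(y)=e^{-ky}\omega(e^{-y})$. The function $\rho_1$ is smooth and null on $\mathbb R^-$, and its derivatives are $O(e^{-ky})$. This gives (18) for $x\le1$. For $x\ge1$, integration by parts in $t$ shows that the $k$-th derivative in $w$ equals
$$\frac1{\bar\rho\,x^k}\Big[(k-1)!\,\rho_1(w-x)+\int_0^1\rho^{(k)}(t)\rho_1(w-x-xt)\,dt\Big].$$
As $1+w\lesssim x(1+|w-x-xt|)$ for all $t\in[0,1]$, inequality (18) follows. $\square$
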